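\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\begin{document}

\title{\textbf{An Entropy Criterion for the Poisson Hypothesis in Open
Mean-Field FIFO Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mean-field limits of open underloaded networks with finitely
many groups of FIFO servers. Routes may depend on the class of a customer, but
service times do not. The service times have a finite mean, a positive
continuous density and a bounded hazard rate. Call a server dissipative if,
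when fed by a Poisson flow of periodic rate $\lambda$, it never increases the
integral of $\lambda\log\lambda$ over a period. We prove that if all servers
are dissipative, then from every initial state the rates converge, in time
average, to the constants predicted by the Poisson Hypothesis. Conversely,
rescaled copies of any non-dissipative server can be connected into an open
underloaded network which has a non-constant periodic solution, although its
external rates are constant. Gamma laws with shape between $1$ and $2$ are
dissipative. Nearly constant service times are not, and the non-dissipative
laws contain a set which is open and dense in the Kantorovich metric.

\textbf{Keywords:} Poisson Hypothesis, networks of Kelly type, Non-Linear
Markov Processes, mean-field, entropy, self-sustained oscillations.
\end{abstract}

\section{Introduction}

The Poisson Hypothesis (PH) goes back to Kleinrock \cite{Kl}. It says that the
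servers of a large and well connected network behave as independent queues,
fed by Poisson flows of constant rates. For mean-field networks it has two
parts. The weak PH says that the flows become Poissonian as the network grows,
with time-dependent rates governed by a Non-Linear Markov Process (NLMP). The
strong PH says that these rates settle down to constants. This paper is about
the strong PH for open networks.

Rybko and Shlosman \cite{RS2} established the strong PH for open Generalized
Jackson Networks with finitely many groups of servers. They explain it by a
principle which does not mention the routing: the customers of an open network
are continually replaced, so nobody is left to carry the memory of the initial
state. Their proof, however, uses the Jackson routing. It rests on the
self-averaging property of \cite{RS1}, by which the output rate of a server is
a weighted average of its earlier input rates. When customers have
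destinations, several classes share a server, and the property fails for an
individual class. Indeed, while the queue drains, customers of a class can
leave closer together than they arrived.

For open networks with several classes, Rybko, Shlosman and Vladimirov proved
the strong PH at low load \cite{RSV2}. They also showed that it can fail at
high load \cite{RSV1}. That example is closed, and it uses priorities and
class-dependent service rates. We consider networks which have none of these
features. They are open, the discipline is FIFO, and the service time depends
only on the server. Such networks are said to be of Kelly type. With
exponential service times their stationary state is a product measure
\cite{Ke}, and their fluid models are stable at every load below capacity
\cite{B}. So one might expect all of them to satisfy the PH.

We show that this depends on the law of the service time, and we find the
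exact condition, within the regularity class of Sect.~\ref{network}. Feed one
server by a Poisson flow of periodic rate $\lambda(t)$, and let $b(t)$ be the
rate of its output. We call the server \emph{dissipative} if always
\[
\int b\log b\;\leq\;\int\lambda\log\lambda ,
\]
the integrals being over a period. The NLMP of an open underloaded network of
dissipative servers converges to the Poisson state in time average, whatever
the routes and the initial state (Theorem \ref{T1}). If a server violates the
inequality for even one input, then its rescaled copies can be connected into
an open underloaded network whose NLMP has a non-constant periodic solution
(Theorem \ref{T2}). Both cases occur among non-exponential laws, and the second
is generic in the Kantorovich metric (Theorem \ref{T3}). So an open FIFO
network can keep the memory of its initial phase forever.

The idea comes from thermodynamics. A modulated flow is a store of free energy,
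and an oscillating network with constant inputs is a perpetual motion machine.
The entropy inequality forbids such a machine; here we follow the entropy
method which Bramson \cite{B} introduced for fluid networks. The converse has
two steps. If there is no perpetual motion, then the Hahn--Banach theorem gives
\emph{some} functional of flows which no server increases. This step is modelled
on the derivation of the Clausius inequality by Feinberg and Lavine \cite{FL}.
We then prove that fast FIFO servers force this functional to be
$\int\lambda\log\lambda$, up to normalization.

All our results concern the NLMP. We do not study the stationary distributions
of the finite systems, nor the stability of the periodic solution, and the
oscillating network is not obtained explicitly. We also do not know whether
mixtures of exponential laws are dissipative.

\section{Open systems with several classes}

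\subsection{Markov chain}

There are finitely many nodes $i$ and finitely many classes $c$. Each class is
served at one node, and we write $c\in i$. After its service a customer of
class $c$ becomes a customer of class $d$ with probability $P_{cd}$, and leaves
with probability $P_{c\infty}=1-\sum_{d}P_{cd}$. The network is \emph{open} if
the state $\infty$ can be reached from every class. Given the external rates
$v=(v_{c})$, put
\[
\hat{\lambda}=v+vP+vP^{2}+\dots
\]
We assume that $\hat{\lambda}_{c}>0$ for all $c$. The Generalized Jackson
Network is the case of one class per node. Any finite collection of fixed
routes is also covered, a class being a route together with a position on it.

\subsection{\label{network}The servers network}

The node $i$ is a group of $N$ FIFO servers. A customer coming to the node
picks one of them uniformly. Each of them also receives external Poisson flows
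of rates $v_{c}$, $c\in i$. All service times are independent, and at the node
$i$ they are distributed as $\eta_{i}$, whatever the class.

We call a service time $\eta$ \emph{admissible} if

\begin{enumerate}
\item its mean is finite; the number $\mu=1/\E\eta$ is the \emph{capacity} of
the server;

\item it has a density $p$ which is continuous and positive on $(0,\infty)$;

\item the hazard rate $p/\bar{F}$ is bounded, where $\bar{F}(t)=\Pr(\eta>t)$.
\end{enumerate}

\noindent These conditions are weaker than those of \cite{RS2}. \textbf{All
service times below are admissible.} The network is \emph{underloaded} if
$\sum_{c\in i}\hat{\lambda}_{c}<\mu_{i}$ for every $i$.

\subsection{Weak PH}

As $N\rightarrow\infty$, a network of this kind is described by a NLMP; see
\cite{RS1}, \cite{RS2}, \cite{BRS}. We take the NLMP as our object, and do not
use the convergence.

In the NLMP each node is represented by one server. Its state is the ordered
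list of the classes in the queue, together with the elapsed service time. The
initial state is an arbitrary random finite queue. The server receives Poisson
flows of rates $\lambda_{c}(t)$, $c\in i$, independent of each other and of the
initial state. Let $b_{c}(t)$ be the resulting output rates. We have a
\emph{solution} if
\begin{equation}
\lambda_{d}(t)=v_{d}+\sum_{c}b_{c}(t)P_{cd}\qquad\text{for all }d\text{ and
}t\geq0. \label{balance}
\end{equation}
An output rate does not exceed the supremum of the hazard rate, so all rates in
a solution are bounded.

Let $\nu_{i}$ be the stationary law of the server $i$ with the constant input
rates $\hat{\lambda}_{c}$. The laws $\nu_{i}$ and the rates $\hat{\lambda}_{c}$
form a solution, the one predicted by the PH.

\subsection{Strong PH}

For a periodic function $g$, let $\av{g}$ be its mean value over a period. If
a server is fed by a Poisson flow of periodic rate $\lambda$ with
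$\av{\lambda}<\mu$, then it has a periodic regime, recalled in Sect.~\ref{one}.
Let $b$ be the output rate in this regime. The service time is
\emph{dissipative} if
\begin{equation}
\av{b\log b}\leq\av{\lambda\log\lambda} \label{diss}
\end{equation}
for every bounded periodic $\lambda\geq0$ with $\av{\lambda}<\mu$. Since
$\av{b}=\av{\lambda}$, this property does not depend on the unit of time.

\begin{theorem}
\label{T1} Suppose that the network is open and underloaded, and that all its
service times are admissible and dissipative. Then for every solution and every
class $c$
\begin{equation}
\lim_{T\rightarrow\infty}\frac{1}{T}\int_{0}^{T}\left(  |\lambda_{c}
(t)-\hat{\lambda}_{c}|+|b_{c}(t)-\hat{\lambda}_{c}|\right)  dt=0. \label{conv}
\end{equation}
The total variation distance between the law of the server $i$ at time $t$ and
$\nu_{i}$ also tends to zero in time average.
\end{theorem}

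\begin{theorem}
\label{T2} Let $\eta$ be admissible and not dissipative. Then there is an open
underloaded network, in which every $\eta_{i}$ is distributed as a constant
multiple of $\eta$, which has a periodic solution with non-constant rates.
\end{theorem}

By a \emph{stationary regime} we mean a random solution whose rates form a
stationary process. In such a regime (\ref{conv}) forces the rates to equal
$\hat{\lambda}$. A periodic solution with a uniformly distributed phase is a
stationary regime. So we have:

\begin{corollary}
Let $\eta$ be admissible, and consider all open underloaded networks whose
service times are multiples of $\eta$. The following properties are equivalent:

1. $\eta$ is dissipative;

2. every solution of every such network satisfies (\ref{conv});

3. in every stationary regime of every such network the rates equal
$\hat{\lambda}$;

4. no such network has a periodic solution with non-constant rates.
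\end{corollary}

The next theorem gives examples of both kinds.

\begin{theorem}
\label{T3} 1. An admissible law is dissipative if its renewal density
$u=\sum_{n\geq1}p^{\ast n}$ is non-decreasing. This holds for the Gamma laws
with shape in $[1,2]$ and for the sum of two independent exponential variables.

2. Let $A\subset(0,\infty)$ be finite, $r>1/2$ and $\bar{m}<\infty$. There is
$\delta>0$ such that no admissible $\eta$ with $\E\eta\leq\bar{m}$ and
$\Pr(\mathrm{dist}(\eta,A)\leq\delta)\geq r$ is dissipative.
\end{theorem}

Taking $A=\{1\}$, we see that all admissible laws with a small enough
coefficient of variation are non-dissipative, for instance the Gamma laws with
a large shape. More generally, every finitely supported law on $(0,\infty)$ has
a neighborhood in the Kantorovich ($L^{1}$-Wasserstein) metric which contains
no dissipative law. So the non-dissipative laws contain an open dense subset of
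the admissible ones. Some of them satisfy all the conditions of \cite{RS2}:
take a narrow smooth bump mixed with a little of an exponential law.

\section{\label{one}One server}

\subsection{The periodic regime}

Let the input rates $\lambda_{c}\geq0$ be locally integrable and have a common
period. Put $\lambda=\sum_{c}\lambda_{c}$, and let $0<\av{\lambda}<\mu$. In the
periodic regime the server has been working since the time $-\infty$. Its
workload $W(t)$ is distributed as
\begin{equation}
\sup_{s\geq0}\left[  Z\left(  \int_{t-s}^{t}\lambda\right)  -s\right]  ,
\label{W}
\end{equation}
where $Z$ is the compound Poisson process of rate one with jumps distributed as
$\eta$. So $W(t)$ is finite, and it is stochastically increasing in the
function $s\mapsto\int_{t-s}^{t}\lambda$.

A customer arriving at time $t$ stays for the time $V_{t}=W(t)+\eta$, where the
two terms are independent. This time does not depend on the class. Therefore
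\begin{equation}
\av{\varphi\,b_{c}}=\av{\lambda_{c}(t)\,\E\varphi(t+V_{t})} \label{transport}
\end{equation}
for every function $\varphi$ of the same period which is bounded or of constant
sign. Let $\sigma_{c}$ be the rate at which services of class $c$ begin. Put
$\sigma=\sum_{c}\sigma_{c}$, $b=\sum_{c}b_{c}$ and $\beta(t)=\Pr(W(t)>0)$. Then
\begin{equation}
b_{c}=\sigma_{c}\ast p,\qquad\beta=\sigma\ast\bar{F},\qquad\sigma\leq
\lambda+b,\qquad\av{\sigma_{c}}=\av{\lambda_{c}}. \label{sigma}
\end{equation}
The inequality holds because every service begins at an arrival or at a
departure.

For a fixed period, the outputs depend continuously on the inputs in $L^{1}$.
Indeed, with probability close to one the supremum in (\ref{W}) is attained on
a bounded interval, uniformly over nearby inputs. On such an interval Poisson
flows with close rates coincide with probability close to one, under a suitable
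coupling. So the law of $W(t)$ is continuous in total variation, and we can
use (\ref{transport}).

Finally, put
\begin{align*}
\Delta_{1}  &  =\av{\lambda\log\lambda}-\av{b\log b},\\
\Delta_{2}  &  =\av{\E\sum_{c}\lambda_{c}(t)\log\frac{\lambda_{c}(t)/\lambda(t)}{b_{c}(t+V_{t})/b(t+V_{t})}}.
\end{align*}
For bounded inputs, (\ref{transport}) gives
\begin{equation}
\sum_{c}\av{\lambda_{c}\log\lambda_{c}-b_{c}\log b_{c}}=\Delta_{1}+\Delta_{2}.
\label{split}
\end{equation}
The term $\Delta_{2}$ is a weighted average of relative entropies, so
$\Delta_{2}\geq0$. For a dissipative server $\Delta_{1}\geq0$ as well.

\subsection{Proof of Theorem \ref{T3}}

\begin{proof}
[Proof of part 1]For any service time and any continuous convex $\phi$ on
$[0,\infty)$ we have
\begin{equation}
\av{\phi(\mu\beta)}\leq\av{\phi(\lambda)}. \label{major}
\end{equation}
This follows from monotonicity and conservation of mass, as in \cite{CT}. Let
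$0<x<\mu$, and let $\beta^{x}$ correspond to the input $\min(\lambda,x)$. By
(\ref{W}) we have $\beta^{x}\leq\beta$ and $\beta^{x}\leq x/\mu$. Hence
\[
\av{(\mu\beta-x)^{+}}\leq\av{\mu\beta-\mu\beta^{x}}=\av{(\lambda-x)^{+}}.
\]
For $x\geq\mu$ the left side vanishes. Since $\av{\mu\beta}=\av{\lambda}$, we
get (\ref{major}).

If $u$ is non-decreasing, then its limit is $\mu$, so $u/\mu$ is the
distribution function of a probability measure $\gamma$ on $[0,\infty)$.
Integrating the renewal equation $u=p+p\ast u$ we get
$\bar{F}\ast u=1-\bar{F}$. This means that $p=\mu\bar{F}\ast\gamma$. By
(\ref{sigma}),
\[
b=\mu\beta\ast\gamma.
\]
Now (\ref{diss}) follows from Jensen's inequality and (\ref{major}).

For the exponential law $u$ is constant. For the sum of exponential variables
with rates $a$ and $a^{\prime}$ we have
$u(t)=\mu(1-e^{-(a+a^{\prime})t})$. For the Gamma law with shape
$\alpha\in(1,2)$, inversion of the Laplace transform $((1+s)^{\alpha}-1)^{-1}$
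gives
\[
u(t)=\frac{1}{\alpha}+\frac{\sin\pi\alpha}{\pi}\int_{0}^{\infty}
\frac{y^{\alpha}e^{-(1+y)t}\,dy}{y^{2\alpha}-2y^{\alpha}\cos\pi\alpha+1}.
\]
This is increasing, because $\sin\pi\alpha<0$.
\end{proof}

\begin{proof}
[Proof of part 2]A customer who starts a busy period passes its timing on to
those behind it. So a narrow spike in the input can produce spikes of larger
total mass in the output.

Since $r>1/2$, we can choose $n$, and then small $m,\varepsilon>0$, such that
\[
m^{\prime}=(1-\varepsilon)^{2}(1-e^{-m})(r+r^{2}+\dots+r^{n})>m.
\]
Let $a=\min A$ and $\delta<a/4$. Over a period $[0,\tau)$ let $\lambda$ equal
$m/\delta$ on $[0,\delta]$, equal $x$ on $[a/4,a/2]$, and vanish elsewhere.
Take $x$ so large that at least $n$ customers arrive during $[a/4,a/2]$ with
probability at least $1-\varepsilon$. For all $s\geq0$ we have
\[
\int_{-s}^{0}\lambda\leq s\,\frac{m+xa/4}{\tau-a/2}.
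\]
By (\ref{W}) we can therefore take $\tau$ so large that the server is
underloaded and $\beta(0)\leq\varepsilon$ whenever $\E\eta\leq\bar{m}$. These
choices depend neither on $\delta$ nor on $\eta$, and the same holds for the
constants $C_{j}$ below.

Suppose that the server is idle at time $0$, that somebody arrives during
$[0,\delta]$, and that at least $n$ customers arrive during $[a/4,a/2]$. Let
$k\leq n$, and suppose that the first $k$ service times are within $\delta$ of
$A$. Then these services follow one another without a gap, and the $k$-th
departure is within $(k+1)\delta$ of a sum of $k$ elements of $A$. Summing the
probabilities over $k$, we see that $b$ gives a mass at least $m^{\prime}$ to a
subset of the period of length at most $C_{1}\delta$. By Jensen's inequality,
for small $\delta$,
\[
\int_{0}^{\tau}b\log b\geq m^{\prime}\log\frac{1}{\delta}-C_{2},\qquad
\text{while}\qquad\int_{0}^{\tau}\lambda\log\lambda=m\log\frac{1}{\delta}
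+C_{3}.
\]
So (\ref{diss}) fails if $\delta$ is small enough.
\end{proof}

\section{Dissipative servers}

The balance of entropy will show that the classes which can leave the network
have flat rates. To carry this backward along the routes we need the case of
near equality in (\ref{split}). We have no a priori bound on the queues, so the
following lemma assumes none.

\begin{lemma}
\label{rigid} Consider a sequence of periodic regimes of a fixed server, with a
fixed set of classes, arbitrary periods and uniformly bounded inputs. Suppose
that $\Delta_{1}\rightarrow0$ and $\Delta_{2}\rightarrow0$. If
$\av{|b_{c}-a|}\rightarrow0$ for some class $c$ and some constant $a>0$, then
$\av{|\lambda_{c}-a|}\rightarrow0$.
\end{lemma}

\begin{proof}
We can assume that $\mu=1$. Let $M$ be a bound for all the functions $\lambda$,
$b$, $\sigma$. We write $g\approx g^{\prime}$ if
$\av{|g-g^{\prime}|}\rightarrow0$.

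\emph{Step 1: the total output varies slowly.} Put $\pi=b_{c}/b$. Since
$\Delta_{2}\rightarrow0$, Pinsker's inequality gives
\begin{equation}
\av{\lambda(t)\,\E\left|\lambda_{c}(t)/\lambda(t)-\pi(t+V_{t})\right|}
\rightarrow0. \label{pinsker}
\end{equation}
Give the customer arriving at $t$ two independent service times
$\eta,\eta^{\prime}$. The triangle inequality yields
$\av{\sigma(t)\,\E|\pi(t+\eta)-\pi(t+\eta^{\prime})|}\rightarrow0$. So for
every $L$
\[
\av{\int_{0}^{L}|\pi(t+y)-\pi(t)|\left[\int_{0}^{\infty}\sigma(t-z)p(z)p(z+y)\,dz\right]dy}
\rightarrow0.
\]
Choose $R$ with $M\Pr(\eta\notin[1/R,R])\leq a/4$. The expression in square
brackets is at least $(b(t)-a/4)\min_{[1/R,R+L]}p$. Also, $b\geq b_{c}\geq a/2$
outside a set whose relative measure tends to zero. So the convergence remains
true without the square brackets. The identity
\begin{align*}
a(b(s)-b(t))  &  =b(t)b(s)(\pi(t)-\pi(s))\\
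&  \quad-(b_{c}(t)-a)b(s)+(b_{c}(s)-a)b(t)
\end{align*}
then allows us to replace $\pi$ by $b$. The functions $b=\sigma\ast p$ are
uniformly equicontinuous, so for every $L$
\begin{equation}
\av{\sup_{0\leq y\leq L}|b(t+y)-b(t)|}\rightarrow0. \label{slow}
\end{equation}
Since $\bar{F}$ is a probability density, (\ref{slow}) and (\ref{sigma}) give
$b\approx b\ast\bar{F}=\beta\ast p\leq1$. Thus $\tilde{b}=\min(b,1)$ satisfies
\begin{equation}
\tilde{b}\approx b,\qquad1-\tilde{b}\approx(1-\beta)\ast p. \label{btilde}
\end{equation}

\emph{Step 2: idleness and long delays are rarely both probable.} We claim that
in each of our regimes
\begin{equation}
2\av{(1-\beta(t))\Pr(W(t)\geq L)}\leq M\,\E\min(\eta^{2}/L,2\eta).
\label{twocopies}
\end{equation}
Let $W^{\prime}$ be an independent copy of the process $W$, and let
$X=W^{\prime}-W$. For $R>L$ take a bounded even $C^{1}$ function $\psi$ whose
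derivative has Lipschitz constant $1/L$, takes values in $[0,1]$ on
$[0,\infty)$, and equals $1$ on $[L,R]$. Between arrivals $X$ changes only when
exactly one of the two servers is idle, and then $|X|$ decreases at unit speed.
The function $\E\psi(X(t))$ is periodic, so
\begin{align*}
&  2\av{(1-\beta(t))\,\E\psi^{\prime}(W(t))}\\
&  \qquad=\av{\lambda(t)\,\E\left[\psi(X(t)+\eta)+\psi(X(t)-\eta)-2\psi(X(t))\right]}.
\end{align*}
The second difference is at most $\min(\eta^{2}/L,2\eta)$. Letting
$R\rightarrow\infty$ we get (\ref{twocopies}).

The right side of (\ref{twocopies}) tends to zero as $L\rightarrow\infty$.
Moreover, $W(t+y)-W(t)$ is at most the work arriving during $[t,t+y]$, whose
mean is at most $My$. Integrating over $y$ with the weight $p(y)$ and using
(\ref{btilde}), we obtain
\begin{equation}
\lim_{L\rightarrow\infty}\limsup\av{(1-\tilde{b}(t))\Pr(V_{t}>L)}=0,
\label{long}
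\end{equation}
where $\limsup$ is taken along the sequence.

\emph{Step 3: a customer sees the same total rate on arrival and on departure.}
We have
\[
\E\tilde{b}(t+V_{t})-\tilde{b}(t)\leq\sup_{0\leq y\leq L}
|b(t+y)-b(t)|+(1-\tilde{b}(t))\Pr(V_{t}>L).
\]
Since $\langle\tilde{b}\rangle\leq\av{\lambda}$, the relations (\ref{slow}) and
(\ref{long}) give
\[
\limsup\av{\E\tilde{b}(t+V_{t})-\lambda(t)}\leq0.
\]
On the other hand, by (\ref{transport}) and (\ref{btilde}),
\[
\av{\lambda(t)\,\E\log\frac{\lambda(t)}{\tilde{b}(t+V_{t})}}=\Delta_{1}
+\av{b\log(b/\tilde{b})}\rightarrow0.
\]
Add these two relations and use $y\log(y/z)-y+z\geq(\sqrt{y}-\sqrt{z})^{2}$. We
get
\begin{equation}
\av{\E|\lambda(t)-\tilde{b}(t+V_{t})|}\rightarrow0. \label{same}
\end{equation}

By (\ref{transport}), if $g\approx g^{\prime}$ then
$\av{\lambda(t)\,\E|(g-g^{\prime})(t+V_{t})|}\rightarrow0$. We apply this to
$\tilde{b}\pi\approx b_{c}\approx a$. Together with (\ref{pinsker}) and
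(\ref{same}) it gives $\av{\lambda|\lambda_{c}-a|}\rightarrow0$. Hence
$\av{\lambda_{c}^{2}}-a\av{\lambda_{c}}\rightarrow0$. Since
$\av{\lambda_{c}}=\av{b_{c}}\rightarrow a$, we conclude that
$\av{(\lambda_{c}-a)^{2}}\rightarrow0$.
\end{proof}

\begin{proof}
[Proof of Theorem \ref{T1}]The customers present at a server at time $0$ leave
it at a rate which tends to zero, because the hazard rate is bounded and the
initial workload is finite. So
$\int_{0}^{T}b_{c}\leq\int_{0}^{T}\lambda_{c}+o(T)$. With (\ref{balance}) this
gives
\begin{equation}
\int_{0}^{T}\lambda_{c}\leq\hat{\lambda}_{c}T+o(T). \label{apriori}
\end{equation}

We first replace each input by a periodic one. Let $M$ bound the total input
rates of the nodes and the sums $\sum_{c\in i}\hat{\lambda}_{c}$. Fix $n>1$ so
large that
\[
x_{i}=\frac{1}{n}\Bigl(M+(n-1)\sum_{c\in i}\hat{\lambda}_{c}\Bigr)<\mu_{i}
\qquad\text{for all }i.
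\]
Let $\lambda_{c}^{T}$ have period $nT$, be equal to $\lambda_{c}$ on $[0,T)$,
and be equal to $\hat{\lambda}_{c}$ on $[T,nT)$. Let $b_{c}^{T}$ be the outputs
in the corresponding periodic regimes. The total input of the node $i$ over
$[-s,0]$ is at most $x_{i}s$. By (\ref{W}), the periodic workload at time $0$
is therefore tight, uniformly in $T$.

Feed the true and the periodic server by the same customers during $[0,T]$.
They coincide once both are empty. This has happened by the time $t\leq T$ if
the larger initial workload, plus the work arriving during $[0,t]$, is less
than $t$. By (\ref{apriori}) and the law of large numbers, the probability of
this event tends to one as $t\rightarrow\infty$, uniformly in $T\geq t$. The
hazard rate is bounded, so
\begin{equation}
\int_{0}^{T}|b_{c}-b_{c}^{T}|=o(T). \label{close}
\end{equation}

Now put $h_{c}(y)=y\log(y/\hat{\lambda}_{c})-y+\hat{\lambda}_{c}\geq0$ and
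\[
I_{c}=\int_{0}^{T}h_{c}(\lambda_{c}),\qquad O_{c}=\int_{0}^{T}h_{c}
(b_{c}),\qquad R_{c}=\int_{T}^{nT}h_{c}(b_{c}^{T}).
\]
Let $\Delta_{1}^{i},\Delta_{2}^{i}\geq0$ refer to the periodic regime at the
node $i$. The linear terms of $h_{c}$ have the same integral over a period for
the input and the output. So (\ref{split}) and (\ref{close}) give
\begin{equation}
\sum_{c\in i}I_{c}=\sum_{c\in i}(O_{c}+R_{c})+nT(\Delta_{1}^{i}+\Delta_{2}
^{i})+o(T). \label{node}
\end{equation}
The function $y\log(y/z)-y+z$ is convex and homogeneous in $(y,z)$. Hence
(\ref{balance}) and $\hat{\lambda}=v+\hat{\lambda}P$ imply that
\[
E_{d}=\sum_{c}O_{c}P_{cd}-I_{d}\geq0.
\]
Summing (\ref{node}) over $i$, we find
\[
\sum_{c}\left(  P_{c\infty}O_{c}+R_{c}+E_{c}\right)  +nT\sum_{i}(\Delta_{1}
^{i}+\Delta_{2}^{i})=o(T).
\]
All the terms are non-negative, so each of them is $o(T)$. This has three
consequences.

\begin{enumerate}
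\item If $P_{c\infty}>0$, then $O_{c}=o(T)$.

\item If $O_{c}=o(T)$, then
$\langle|b_{c}^{T}-\hat{\lambda}_{c}|\rangle\rightarrow0$, by (\ref{close}) and
because $R_{c}=o(T)$. Lemma \ref{rigid} then gives $I_{c}=o(T)$.

\item If $I_{d}=o(T)$ and $P_{cd}>0$, then $O_{c}=o(T)$, because $E_{d}=o(T)$.
\end{enumerate}

\noindent The network is open, so induction on the distance to $\infty$ gives
$I_{c}+O_{c}=o(T)$ for all $c$. This proves (\ref{conv}).

It remains to compare the true server $i$ with a stationary one, whose law is
$\nu_{i}$. Let $\rho<1$ be the load of the latter. Let the two servers share as
many arriving customers as possible. By (\ref{conv}), the mean number of
unshared customers during $[0,T]$ is $o(T)$. Consider a third server, which
starts with the larger workload and receives the customers of both. When it is
idle, so are the other two. Its mean idle time in $[0,T]$ is at least
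$(1-\rho)T-o(T)$, while that of the stationary server equals $(1-\rho)T$. So
the mean time during which the stationary server is idle and the true one is
not is $o(T)$.

For large $L$, the stationary server is idle for at least a unit of time within
$[t-L,t]$ with probability close to one. Hence, for all but a vanishing
fraction of $t\in[0,T]$, the following has probability close to one: the two
servers are empty together at some moment of $[t-L,t]$, and they receive the
same customers during that interval. Then they coincide at time $t$.
\end{proof}

\section{Non-dissipative servers}

In this section we prove Theorem \ref{T2}. A \emph{server} now means a server
whose service time is a multiple of $\eta$, so it is specified by its capacity.
All rates have period $1$. We regard them as functions, or measures, on the
circle $\mathbb{T}=\mathbb{R}/\mathbb{Z}$. We put $\chi_{k}(t)=e^{2\pi ikt}$,
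and write $f^{(k)}$ for the $k$-th Fourier coefficient of $f$.

\subsection{Operations on flows}

Let $\mathcal{P}$ be the set of strictly positive trigonometric polynomials. A
\emph{filter} is a function $\kappa\in\mathcal{P}$ with $\av{\kappa}=1$. We
single out the flow
\[
\omega(t)=2+\cos2\pi t.
\]
Consider the following operations, whose inputs and outputs lie in
$\mathcal{P}$.

\begin{enumerate}
\item A \emph{source} has no input, and its output is a positive constant. A
\emph{sink} has one input and no output.

\item A \emph{merge} turns $f$ and $g$ into $f+g$. A \emph{split} turns $f$
into $\alpha f$ and $(1-\alpha)f$, where $0<\alpha<1$.

\item A \emph{delay} turns $f$ into $f\ast\gamma$, where $\gamma$ is a
probability measure on $\mathbb{T}$.

\item A \emph{service} turns $f_{1},\dots,f_{k}$ into
$b_{1}\ast\kappa,\dots,b_{k}\ast\kappa$. Here $\kappa$ is a filter, and the
$b_{j}$ are the periodic outputs of an underloaded server with $k$ classes and
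inputs $f_{j}$.
\end{enumerate}

\noindent Delays and filters are not part of our model. They will be removed in
Sect.~\ref{build}.

Take the vector space over $\mathbb{Q}$ with the basis $[f]$,
$f\in\mathcal{P}$. The \emph{balance} of an operation is the sum of $[f]$ over
its outputs minus the sum over its inputs. Let $\mathcal{C}$ be the cone of
non-negative rational combinations of balances. The relation
$[\omega]\in\mathcal{C}$ means perpetual motion: a finite list of operations
reproduces all its own inputs, and leaves a surplus of $\omega$.

\begin{proposition}
\label{motion} If $\eta$ is not dissipative, then $[\omega]\in\mathcal{C}$.
\end{proposition}

The proof takes the next three subsections.

\subsection{Fast servers}

For a continuous positive $g$ and $\mu\geq\av{g}$ put
\[
w(t)=\max_{0\leq s\leq1}\int_{t-s}^{t}\left(  \frac{g}{\mu}-1\right)
,\qquad\Phi_{g,\mu}(t)=t+w(t).
\]
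This is the departure time in the fluid queue. In the uniform norm it depends
continuously on $g$ and $\mu$. We write $\Phi_{\ast}f$ for the image of the
measure $f(t)dt$ under a map $\Phi$ of the circle.

\begin{lemma}
\label{fluid} Let $g_{1},\dots,g_{k}\in\mathcal{P}$, $g=\sum_{j}g_{j}$ and
$\mu>\av{g}$. Feed the server of capacity $n\mu$ by the flows $ng_{j}$. Then
$b_{j}/n\rightarrow(\Phi_{g,\mu})_{\ast}g_{j}$ weakly as $n\rightarrow\infty$.
\end{lemma}

\begin{proof}
Normalize the jumps of $Z$ to have mean one. By (\ref{W}), $W(t)$ is
distributed as $\sup_{s\geq0}[(n\mu)^{-1}Z(n\int_{t-s}^{t}g)-s]$. Almost
surely, for each $\varepsilon>0$ the function $|Z(y)-y|-\varepsilon y$ is
bounded from above. Since $\mu>\av{g}$, it follows that $V_{t}\rightarrow w(t)$
in probability. Now apply (\ref{transport}).
\end{proof}

We need two special cases of the map $\Phi_{g,\mu}$.

(a) If $\mu=\av{g}$, then $\Phi_{g,\mu}$ is a diffeomorphism with derivative
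$g/\mu$.

(b) Let $g=\omega$ and $2<\mu<3$. Then $w$ is positive on a single arc
$(t_{1},t_{2})$, and $\omega(t_{1})=\mu>\omega(t_{2})$. The arc shrinks to a
point as $\mu\rightarrow3$. The fluid output
\[
\omega_{\mu}=(\Phi_{\omega,\mu})_{\ast}\omega=\omega-\mu w^{\prime}
\]
equals $\mu$ on this arc and equals $\omega$ outside it. So it is piecewise
smooth, with exactly one jump.

\begin{lemma}
\label{obtain} For every $f\in\mathcal{P}$ there is an integer $n$ with
$[f]-n[\omega]\in\mathcal{C}$.
\end{lemma}

\begin{proof}
Call such an $f$ obtainable. If all inputs of an operation are obtainable, then
so is each output. In particular, constants are obtainable, and so are sums,
positive multiples and shifts of obtainable flows. Let $\mathcal{K}$ be the
weak closure of the set of obtainable flows of mean one.

Let $g$ be such a flow. Feed the server of capacity $n(2+2\varepsilon)$ by
$n\omega$ and $n\varepsilon g$, and normalize the second output. Let
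$n\rightarrow\infty$, then $\varepsilon\rightarrow0$, and then let the filter
tend to the unit mass at $0$. By Lemma \ref{fluid} and (a), after a shift we
get $\Psi_{\ast}g\in\mathcal{K}$, where
\[
\Psi(t)=t+\frac{\sin2\pi t}{4\pi}.
\]
So $\mathcal{K}$ is invariant under $\Psi_{\ast}$. It contains the Lebesgue
measure, and the iterates of $\Psi$ take every point except $0$ towards $1/2$.
Hence $\mathcal{K}$ contains the unit mass at $1/2$, and therefore the unit
mass at $0$.

Now let $f\in\mathcal{P}$ have mean one. Choose an obtainable $g$ of mean one
with $g^{(k)}$ close to $1$ for $|k|\leq\deg f$. Then
$\gamma=\sum_{|k|\leq\deg f}(f^{(k)}/g^{(k)})\chi_{k}$ is close to $f$, so it
is a probability density, and $f=g\ast\gamma$.
\end{proof}

\subsection{Existence of an entropy}

\textbf{Until the end of Sect.~\ref{unique} we assume that
$[\omega]\notin\mathcal{C}$.} For a vector $x$ put
\[
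Q(x)=\inf\{q\in\mathbb{Q}:x-q[\omega]\in\mathcal{C}\}.
\]
The set is non-empty, by Lemma \ref{obtain} and because $-[f]\in\mathcal{C}$.
If $q$ belongs to the set for $x$ and $q^{\prime}$ to the set for $-x$, then
$-(q+q^{\prime})[\omega]\in\mathcal{C}$, and so $q+q^{\prime}\geq0$. Thus $Q$
is finite. It is subadditive and positively homogeneous over $\mathbb{Q}$. The
Hahn--Banach theorem, whose proof is the same over $\mathbb{Q}$, gives a
real-valued $\mathbb{Q}$-linear functional $S\leq Q$. We write $S(f)$ for
$S([f])$. Since $Q(\pm[\omega])\leq\pm1$ and $Q\leq0$ on $\mathcal{C}$, we have
$S(\omega)=1$, and for every operation
\[
\sum_{\text{outputs}}S\leq\sum_{\text{inputs}}S.
\]

Sources and sinks show that $S\geq0$ and that $S$ vanishes on constants. Merges
and splits show that $S$ is subadditive and that $\alpha\mapsto S(\alpha f)$ is
additive. Being non-negative, the last function is linear. So $S$ is convex,
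and hence continuous on the elements of $\mathcal{P}$ of degree at most $D$,
for each $D$. Delays show that $S(f\ast\gamma)\leq S(f)$, so $S$ is shift
invariant.

We extend $S$ to all non-zero finite positive measures $\xi$ on $\mathbb{T}$ by
\[
S(\xi)=\sup_{\kappa}S(\xi\ast\kappa)\in[0,\infty],
\]
the supremum being over filters. By the continuity just noted, this agrees with
$S$ on $\mathcal{P}$, and it is a supremum of weakly continuous functions. So
the extension is weakly lower semicontinuous. It is still subadditive,
homogeneous, shift invariant and not increased by convolution with a
probability measure. It follows that $S(\xi\ast\kappa)\rightarrow S(\xi)$ as
$\kappa$ tends to the unit mass at $0$.

Thus the inequality for a service holds without the filter. It extends to all
integrable inputs $f_{j}$: approximate them by $f_{j}\ast\kappa$, and use the
continuity of the outputs and lower semicontinuity. So every underloaded server
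satisfies
\begin{equation}
\sum_{j}S(b_{j})\leq\sum_{j}S(f_{j}). \label{Sserver}
\end{equation}
In the same way, Lemma \ref{fluid}, homogeneity and the continuity of
$\Phi_{g,\mu}$ give
\begin{equation}
\sum_{j}S\left(  (\Phi_{g,\mu})_{\ast}g_{j}\right)  \leq\sum_{j}S(g_{j})
\label{Sfluid}
\end{equation}
for all continuous positive $g_{j}$, with $g=\sum_{j}g_{j}$ and
$\mu\geq\av{g}$.

\begin{lemma}
\label{lip} $S$ is finite and locally Lipschitz on the open cone of positive
functions in $C^{2}(\mathbb{T})$.
\end{lemma}

\begin{proof}
Let $g=\omega_{5/2}$ be the fluid output from (b). By (\ref{Sfluid}),
$S(g)\leq1$. Since $g$ has exactly one jump, integration by parts shows that
$|k||g^{(k)}|$ tends to a positive limit. Let $f\in C^{2}$ be positive; then
$\sum_{k}|k||f^{(k)}|<\infty$. Fix a positive $\varepsilon<\frac{1}{2}\min f$,
and put
\[
f_{D}=\sum_{|k|\leq D}f^{(k)}\chi_{k},\qquad\gamma_{D}=\sum_{|k|>D}
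\frac{f^{(k)}}{g^{(k)}}\chi_{k}.
\]
For large $D$ we have $f_{D}>2\varepsilon$ and $|\gamma_{D}|<\varepsilon$.
Since $\av{g}=2$,
\[
f=(f_{D}-2\varepsilon)+g\ast(\varepsilon+\gamma_{D}).
\]
Hence $S(f)\leq S(f_{D}-2\varepsilon)+\varepsilon<\infty$. A finite lower
semicontinuous convex function on an open convex subset of a Banach space is
locally Lipschitz \cite{Ph}.
\end{proof}

\subsection{\label{unique}Uniqueness of the entropy}

Put $H(f)=\av{f\log f}-\av{f}\log\av{f}$.

\begin{lemma}
\label{boltz} $S(f)=H(f)/H(\omega)$ for every smooth positive $f$.
\end{lemma}

\begin{proof}
Let $U$ be the cone of positive functions in $C^{3}(\mathbb{T})$. For $f\in U$
and $h\in C^{2}$ let $S^{\prime}(f;h)$ be the one-sided derivative of $S$ at
$f$ in the direction $h$. By convexity and Lemma \ref{lip}, it is upper
semicontinuous in $(f,h)$. It is also sublinear and Lipschitz in $h\in C^{2}$,
locally uniformly in $f$.

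Mazur's theorem \cite{Ph} says that a continuous convex function on an open
convex subset of a separable Banach space is G\^{a}teaux differentiable on a
dense $G_{\delta}$ set. Let $U_{0}\subset U$ be this set for $S$. Since $C^{3}$
is dense in $C^{2}$, for $f\in U_{0}$ the derivative $S^{\prime}(f;h)$ is
linear in $h\in C^{2}$. For a smooth function $G$ on $\mathbb{T}$ and $f\in U$
put
\[
T_{G}(f)=S^{\prime}\left(  f;(Gf)^{\prime}\right)  .
\]
The function $T_{G}$ is upper semicontinuous on $U$. It is continuous at the
points of $U_{0}$, because $S^{\prime}(f;h)\geq-S^{\prime}(f;-h)$ everywhere,
with equality on $U_{0}$.

\emph{Step 1: a conservation law.} Let $g_{1},\dots,g_{k}\in U_{0}$ have a
constant sum $a$. For small $\varepsilon$ of either sign put
$\Phi(t)=t+\varepsilon G(t)$ and
$g_{j}^{\varepsilon}=\Phi^{\prime}\cdot(g_{j}\circ\Phi)$. These flows add up to
$a\Phi^{\prime}$. By (a), the fluid queue of capacity $a$ acts on them as
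$\Phi$ followed by a shift, and $\Phi_{\ast}g_{j}^{\varepsilon}=g_{j}$. So
(\ref{Sfluid}) says that $\sum_{j}S(g_{j}^{\varepsilon})$ has a minimum at
$\varepsilon=0$. Since
$g_{j}^{\varepsilon}=g_{j}+\varepsilon(Gg_{j})^{\prime}+o(\varepsilon)$ in
$C^{2}$, we get
\begin{equation}
\sum_{j}T_{G}(g_{j})=0. \label{law}
\end{equation}

\emph{Step 2: $T_{G}$ is additive.} Let $f\in U_{0}$. For all $g$ in a residual
subset of $U$, the functions $g$, $f+g$ and $a-f-g$ lie in $U_{0}$ for every
integer $a>\max(f+g)$. Apply (\ref{law}) to the triple $f$, $g$, $a-f-g$ and to
the pair $f+g$, $a-f-g$. Subtracting, we obtain
\begin{equation}
T_{G}(f+g)=T_{G}(f)+T_{G}(g)\quad\text{for a residual set of }g\in U.
\label{add}
\end{equation}

The same holds for every smooth positive $f$. Indeed, put $h=(Gf)^{\prime}$,
and choose $h_{n}\rightarrow h$ in $C^{3}$ such that
$f_{n}=f+h_{n}/n\in U_{0}$. By convexity,
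$S^{\prime}(f_{n};h_{n})\geq S^{\prime}(f;h_{n})$. Hence
$\liminf T_{G}(f_{n})\geq T_{G}(f)$, and by upper semicontinuity
$T_{G}(f_{n})\rightarrow T_{G}(f)$. For a residual set of $g$ the relation
(\ref{add}) holds for all the $f_{n}$, and $f+g\in U_{0}$. So we can pass to
the limit.

Let now $f_{1},f_{2}$ be smooth and positive. For a residual set of $g$,
\[
T_{G}(f_{1}+f_{2})+T_{G}(g)=T_{G}(f_{1}+f_{2}+g)=T_{G}(f_{1})+T_{G}
(f_{2})+T_{G}(g).
\]
So $T_{G}$ is additive on smooth positive functions. It is positively
homogeneous, because $S$ is. It is linear in $G$, since in (\ref{add}) we can
take $g$ and $f+g$ in $U_{0}$, for finitely many $G$ at once. Therefore
$T_{G}(f)$ extends to a bilinear form $B(G,f)$ on smooth functions. This form is
invariant under simultaneous shifts of $G$ and $f$. The Lipschitz bound near
the constant $1$ gives $|B(G,f)|\leq C\Vert G\Vert_{C^{3}}\Vert f\Vert_{C^{3}}$.

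\emph{Step 3: identification of $B$.} Extend $B$ to a complex bilinear form. By
shift invariance, $B(\chi_{j},\chi_{k})=0$ unless $j+k=0$. Put
$\ell(k)=B(\chi_{-k},\chi_{k})$. If $G=1/f$ then $(Gf)^{\prime}=0$, so
\[
B(1/f,f)=0\qquad\text{for all smooth positive }f.
\]
For $f=1$ this gives $\ell(0)=0$, and so $B(\cdot,1)=0$. For
$f=1+\varepsilon h$ the coefficient of $\varepsilon^{3}$ then gives
$B(h^{2},h)=0$. By polarization,
\[
B(h_{2}h_{3},h_{1})+B(h_{1}h_{3},h_{2})+B(h_{1}h_{2},h_{3})=0.
\]
Taking $h_{j}=\chi_{k_{j}}$, we see that
$\ell(k_{1})+\ell(k_{2})+\ell(k_{3})=0$ whenever $k_{1}+k_{2}+k_{3}=0$. Hence
$\ell(k)=k\ell(1)$. This means that
\[
B(G,f)=\theta\av{G^{\prime}f}
\]
for some constant $\theta$, which is real because $B$ is.

The derivative of $H$ at $f$ in the direction $(Gf)^{\prime}$ equals
\[
\av{(Gf)^{\prime}\log f}=-\av{Gf^{\prime}}=\av{G^{\prime}f}.
\]
Every smooth function of mean zero has the form $(Gf)^{\prime}$. So $S$ and
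$\theta H$ have the same right derivative along the segment from the constant
$\av{f}$ to $f$. Both vanish on constants, and therefore $S(f)=\theta H(f)$.
The value of $\theta$ is fixed by $S(\omega)=1$.
\end{proof}

\begin{proof}
[Proof of Proposition \ref{motion}]Suppose that $[\omega]\notin\mathcal{C}$.
Approximating by $f\ast\kappa$, we extend Lemma \ref{boltz} to all bounded
non-zero $f\geq0$. Then (\ref{Sserver}), for one class, is the inequality
(\ref{diss}) for all inputs of period $1$ and all multiples of $\eta$. Changing
the unit of time, we get it for $\eta$ and all periods. So $\eta$ is
dissipative.
\end{proof}

\subsection{\label{build}The oscillating network}

\begin{proof}
[Proof of Theorem \ref{T2}]By Proposition \ref{motion}, after clearing
denominators and adding sinks, we have a finite list of operations whose
balances add up to $[\omega]$. We will wire it into a network with delays, and
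then imitate the delays by servers. A small adjustable flow will correct the
error of the imitation.

\emph{Step 1: a network with delays.} Let $D\geq1$ bound the degrees of the
filters in the list. If $\mu<3$ is close to $3$, then the function
$\omega_{\mu}=\omega-\mu w^{\prime}$ from (b) has non-zero Fourier coefficients
for all $|k|\leq D$. For $|k|\leq1$ this is because $w$ is small. For
$2\leq|k|\leq D$ it is because $w\geq0$ is non-zero and is supported on an arc
shorter than $1/(2D)$, so that $w^{(k)}\neq0$. By Lemma \ref{fluid} we can fix
$n$ such that the server of capacity $n\mu$, fed by $n\omega$, has an output
$b_{0}$ with
\begin{equation}
b_{0}^{(k)}\neq0\qquad\text{for }|k|\leq D. \label{pilot}
\end{equation}
We call this server the pilot, and label its class by $0$.

Take $n$ copies of the list. Join each input of an operation by a wire to its
own output carrying the same flow. Merge the $n$ remaining outputs $\omega$ and
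send them to the pilot. The pilot and the service operations are our nodes, and
their inputs $\lambda_{c}$ are our classes.

A customer moves along the wires as a finite Markov chain, until it reaches a
node or a sink. Consider the wires from which neither can be reached. No flow
leaves this set. Mean rates are conserved and positive, so no flow enters it
either, and we delete it. On the remaining wires the chain is transient.
Summing over its paths, we get
\begin{equation}
\lambda_{d}=v_{d}+\sum_{c\neq0}b_{c}\ast\Gamma_{cd},\qquad\sum_{d}
\av{\Gamma_{cd}}\leq1. \label{wires}
\end{equation}
Here the $v_{d}\geq0$ are constants. Each $\Gamma_{cd}$ is the convolution of a
filter with a finite non-negative measure. So it is either zero or an element
of $\mathcal{P}$ of degree at most $D$. In particular, every $\lambda_{d}$ has
degree at most $D$.

Subtract a small positive constant from each non-zero $\Gamma_{cd}$. This
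removes a constant flow from (\ref{wires}), which we add to $v_{d}$. After
that, all $v_{d}$ are positive and $\sum_{d}\av{\Gamma_{cd}}<1$ for all
$c\neq0$. We regard each non-zero $\Gamma_{cd}$ as a \emph{line}. It takes the
fraction $\av{\Gamma_{cd}}$ of the output of the class $c$, delays it by a
random time, and delivers it to the class $d$.

\emph{Step 2: control lines.} Put $J=2D+1$. Let $\gamma_{1},\dots,\gamma_{J}$
be the shifts of the Fej\'{e}r kernel of degree $D$ by the multiples of $1/J$.
They are probability densities with average $1$, and they form a basis of the
space $\mathcal{T}_{D}$ of real trigonometric polynomials of degree at most
$D$. Divide the output of the pilot equally between $J$ \emph{control lines}
with these delay densities. Their outputs $b_{0}\ast\gamma_{j}/J$ add up to the
constant $2n$, and by (\ref{pilot}) they also form a basis of
$\mathcal{T}_{D}$. Let a customer leaving a control line join each class $d$
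with a small probability $\alpha>0$, and leave the network otherwise. Reduce
each $v_{d}$ by $2n\alpha$. We take $\alpha$ so small that all $v_{d}$, and the
probability of leaving, remain positive.

The equations now have the form
\[
\lambda_{d}=v_{d}+\sum_{l}\alpha_{ld}\,y_{l},\qquad y_{l}=q_{l}\,b_{c(l)}
\ast\gamma_{l}.
\]
Here $l$ runs over all lines. The line $l$ takes the fraction $q_{l}$ of the
output of the class $c(l)$, has the delay density
$\gamma_{l}\in\mathcal{T}_{D}$, and sends a customer to the class $d$ with
probability $\alpha_{ld}$.

\emph{Step 3: imitation of a line.} By (\ref{sigma}), the outputs of a given
server which have a given mean lie in a compact subset of
$L^{1}(\mathbb{T})$. Indeed, up to a constant factor they belong to the closed
convex hull of the shifts of the periodized density $p$. We claim that for
every $\delta>0$ there is a finite acyclic network of servers, without delays
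or losses, which transforms every flow $y=q_{l}b_{c(l)}$ from this compact set
into a flow within $\delta$ of $y\ast\gamma_{l}$ in $L^{1}$.

By the law of large numbers, a sum of many small independent multiples of
$\eta$ approximates any given positive constant. So $\gamma_{l}$ is a weak
limit of finite mixtures $\gamma$ of the laws of such sums, taken modulo $1$.
Then $y\ast\gamma\rightarrow y\ast\gamma_{l}$ in $L^{1}$, uniformly on compact
sets. Fix a mixture with an error at most $\delta/2$, and represent each sum by
a chain of servers.

A server with input $x$ and mean service time $m$ has
$\beta\leq(1+m)\av{x}$, by (\ref{sigma}). Only the customers who find it busy
have to wait. So its output $b$ satisfies
\[
\Vert b-x\ast p\Vert_{1}\leq2\av{x\beta}\leq2(1+m)\av{x}^{2}.
\]
Divide the flow equally between $L$ parallel copies of our system of chains.
The total output then differs from $y\ast\gamma$ by $O(1/L)$. For large $L$
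this proves the claim, and all the new servers are underloaded.

\emph{Step 4: a fixed point.} Replace every line by its imitation. Let $\Pi$ be
the Fourier projection onto $\mathcal{T}_{D}$. For $r>0$ let $\mathcal{U}$ be
the set of families $x=(x_{c})$ of non-negative functions, indexed by the
classes of Step 1, such that
\[
\Pi x_{c}=\lambda_{c},\qquad\Vert x_{c}-\lambda_{c}\Vert_{1}\leq r.
\]
This set is non-empty, closed and convex. Feed the nodes of Step 1 by
$x\in\mathcal{U}$. The means have not changed, so these nodes are underloaded.
Let $b_{c}(x)$ be their outputs, and let $\tilde{y}_{l}(x)$ be the outputs of
the imitated lines. They depend continuously on $x$, and
\begin{equation}
\Vert\tilde{y}_{l}(x)-q_{l}\,b_{c(l)}(x)\ast\gamma_{l}\Vert_{1}\leq\delta.
\label{imit}
\end{equation}

If $r$ and $\delta$ are small, then $\tilde{y}_{l}(x)$ is close to $y_{l}$,
uniformly on $\mathcal{U}$. So the functions $\Pi\tilde{y}_{l}(x)$ of the
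control lines still form a basis of $\mathcal{T}_{D}$. Keep the coefficients
$\alpha_{ld}$ of the other lines. Then there are unique coefficients
$\alpha_{ld}(x)$ of the control lines such that
\[
F_{d}(x)=v_{d}+\sum_{l}\alpha_{ld}(x)\,\tilde{y}_{l}(x)\qquad\text{satisfies}
\qquad\Pi F_{d}(x)=\lambda_{d}.
\]
They are continuous in $x$ and close to $\alpha$. In particular, they are
positive, and their sum over $d$ is less than one.

By (\ref{imit}), $F_{d}(x)$ is within $O(\delta)$ of an element of
$\mathcal{T}_{D}$. Hence
\[
\Vert F_{d}(x)-\lambda_{d}\Vert_{1}=\Vert(1-\Pi)F_{d}(x)\Vert_{1}\leq C\delta,
\]
where $C$ does not depend on $r$ and $\delta$. Fix a small $r$, and then a
small $\delta\leq r/C$. Now $F$ maps $\mathcal{U}$ continuously into itself. Its
image is relatively compact, since each $\tilde{y}_{l}(x)$ is a finite sum of
outputs of fixed servers with fixed means. By Schauder's theorem $F$ has a
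fixed point $x^{\ast}$.

Take the constants $\alpha_{ld}(x^{\ast})$ as routing probabilities. We obtain
a network of the kind defined in Sect.~2, all of whose service times are
multiples of $\eta$. The periodic regimes of its servers satisfy
(\ref{balance}). The network is open: the imitated lines are acyclic, and a
customer can leave after a service in any class $c\neq0$ of Step 1 and at the
end of any control line. The mean rates are positive and solve the traffic
equations, so they equal $\hat{\lambda}$, and the network is underloaded.
Finally, $\Pi x_{0}^{\ast}=n\omega$, so the rates are not constant.
\end{proof}

\end{document}
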